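# Optimal Transport to Private Datasets: Constant Factors Do Not Lift the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator holds $n$ private points and publishes one differentially private (DP) data structure. A client later brings another dataset and asks for its Wasserstein distance to the private one. Each query need only succeed with probability $2/3$. For the average distance to a query point, Backurs, Lin, Mahabadi, Silwal and Tarnawski showed that a small relative error brings the additive error down to $\tilde O(1/n)$, and they asked about optimal transport.

We show that in high dimension no constant approximation factor has this effect. Fix the privacy parameter, and consider $W_1$ on the $\ell_1$ or $\ell_2$ cube of diameter one and dimension $\Omega(\log n)$. Every constant-factor approximation has additive error $n^{-o(1)}$, although an $O(\log^2 n)$-approximation achieves $O(\log n/n)$. For $W_p$ with $p>1$ in any fixed dimension $d\ge3$, the optimal additive error is $n^{-1/\max(d,p)\pm o(1)}$ at every constant factor, which is the rate of private synthetic data. The same rate is optimal for $W_1$ in fixed dimension $d\ge3$ when the error is purely additive. The lower bounds are asymptotic in $n$, hold for $(\varepsilon,1/n)$-DP, and allow unlimited time and space.

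## 1 Introduction

Private learning pipelines often have to decide which public or synthetic dataset best resembles a private one. Backurs et al. (2024) isolated the case where the candidate is a single point $y$ and the score is $\sum_{x\in X}f(x,y)$. Their data structures are released once and can then be queried without limit. For $\ell_1$ and $\ell_2$ distances, they found that a small relative error removes the polynomial dependence on $n$ from the additive error of this sum.

When the candidate is a whole dataset, a standard score is the cost of optimal transport. Backurs et al. close by asking whether it can be handled as well, and under which notion of privacy. Ordinary record-level privacy is suitable: on a domain of diameter one, replacing a record changes $W_1$ by at most $1/n$. The question is how much accuracy is lost by publishing before the query is known.

One solution is to publish private synthetic data and measure the distance to that. Its error is about $n^{-1/d}$, so the number of records must be exponential in the dimension. There is reason to hope for much better. The client wants a single number, may fail on some queries, and accepts a multiplicative error. We will see that a polylogarithmic factor does reduce the additive error to $\tilde O(1/n)$ in every dimension. Our main result is that, in high dimension, no constant factor gives even a polynomially small error.

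### 1.1 Our Results

**Definitions.** A dataset is a multiset of $n$ points in a public metric space. Two datasets are neighbors if one arises from the other by replacing a point.

**Definition 1.1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\varepsilon\Pr[\mathcal M(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$. When $\delta=0$ we call it $\varepsilon$-DP.

**Definition 1.2** (Transport Query). For $p\ge1$, a transport query is a dataset $Y$. Its value is
$$W_p(X,Y)=\min_{\pi\in S_n}\Big(\frac1n\sum_{i=1}^n \mathrm{dist}(x_i,y_{\pi(i)})^p\Big)^{1/p}.$$

**Function release.** The curator publishes $\mathcal D=\mathcal M(X)$, and the client computes an estimate $Z$ from $\mathcal D$ and $Y$. Only $X$ is protected.

**Definition 1.3** (Error Notation). The data structure has error $(c,A)$ if, for every fixed $X$ and $Y$, with probability at least $2/3$,
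$$W_p(X,Y)-A\le Z\le c\,W_p(X,Y)+A.$$

Backurs et al. use guarantees of the form $\mathbb E|Z-W_p|\le\alpha W_p+A$. For $\alpha\le1/6$, Markov's inequality shows that $2Z$ then has error $(3,6A)$. So our lower bounds for constant factors cover such guarantees too.

| Distance | Dimension | Factor $c$ | Additive error | Thm. |
|---|---|---|---|---|
| $W_1$ over $\ell_1$ or $\ell_2$ | any | $O(\log^2n)$ | $O(\log n/n)$ suffices | 4.2 |
| $W_1$ over $\ell_1$ or $\ell_2$ | $d\ge20\log_2 n$ | any constant | $n^{-o(1)}$ is necessary | 6.2 |
| $W_p$, $p>1$ | fixed $d\ge3$ | any constant | $n^{-1/\max(d,p)\pm o(1)}$ is optimal | 4.3, 7.1 |
| $W_1$ | fixed $d\ge3$ | $1$ | $n^{-1/d\pm o(1)}$ is optimal | 4.3, 7.1 |

*Table 1: Results for constant $\varepsilon$ on cubes of bounded diameter. Upper bounds are $\varepsilon$-DP. Lower bounds hold for $(\varepsilon,1/n)$-DP.*

**Discussion of Theoretical Results.** The main theorem concerns the earth mover's distance $W_1$ in high dimension.

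**Theorem 1.4** (Informal; see Theorem 6.2). *Fix any $c\ge1$ and $\gamma,\varepsilon>0$. For large $n$ and $d\ge20\log_2n$, no $(\varepsilon,1/n)$-DP data structure answers $W_1$ queries on the $\ell_1$ or $\ell_2$ cube of diameter one with error $(c,n^{-\gamma})$.*

In particular, $\mathrm{poly}(d,1/\alpha)$ records do not suffice for error $(c,\alpha)$, however large the constant $c$ is. This is in contrast to the distance sums and kernels of Backurs et al. Some restriction on $c$ is needed, as a short combination of known tools shows.

**Theorem 1.5** (Informal; see Theorem 4.2). *For $\varepsilon\le1$, a polynomial-time $\varepsilon$-DP data structure answers $W_1$ queries on subsets of $\ell_1^d$ or $\ell_2^d$ of diameter one with error $\big(O(\log^2n),\,O(\log n/(\varepsilon^2n))\big)$.*

The instance behind Theorem 1.4 also determines the optimal exponent in fixed dimension.

**Theorem 1.6** (Informal; see Theorems 4.3 and 7.1). *Fix $d\ge3$ and $\varepsilon>0$. Let either $p>1$ and $c\ge1$ be any constants, or $p=c=1$. The least $A$ for which error $(c,A)$ is achievable for $W_p$ on $[0,1]^d$ is $n^{-1/\max(d,p)\pm o(1)}$, under both $\varepsilon$-DP and $(\varepsilon,1/n)$-DP.*

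## 2 Technical Overview

The private dataset is a random histogram $x$ on a hypercube, and the query is $x+u$ for a sparse signed perturbation $u$. We construct two distributions of $u$. Under the first, almost every positive point can be paired with a nearby negative point. Under the second, a constant fraction of the points must travel far. We show that a client who sees $x+u$ and a private release of $x$ cannot tell which distribution was used.

**Privacy Hides Spread Patterns.** The perturbation is a sum of randomly placed gadgets of constant size, together with light Poisson noise. We expand the effect of one gadget on the client's answer into discrete derivatives, one for each subset of the gadget. If a subset contains many nearly independent points, Bessel's inequality for the noise makes the derivative at those points tiny on average. The rest of the subset is correlated with these points and could destroy that bound. Privacy lets us remove it at the cost of a constant factor. It therefore suffices to make the two distributions agree on all patterns that are not spread out.

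**Local Patterns via Locally Identical Graphs.** Patterns of bounded diameter are matched using two graphs with the same neighborhood statistics. One has an almost perfect matching between its positive and negative vertices. The components of the other are badly unbalanced. Suitable covers of these graphs can be placed in the hypercube with short edges, so that the distribution of a neighborhood depends only on its shape.

**Long-Range Patterns via Clouds.** The remaining patterns consist of two distant parts. They cannot be ignored: pair correlations alone determine the variance of the total charge. We cancel them exactly with additional gadgets. A cloud of $M$ copies of each part contains $M^2$ copies of the pattern but only $O(M)$ points, so the correction has almost no transport cost. Combining clouds of several sizes removes their unwanted patterns until only spread ones remain.

### 2.1 Outline of the Paper

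Section 4 gives the upper bounds. Section 5 constructs the hard instance and is the core of the paper. Section 6 applies it in high dimension, and Section 7 in fixed dimension.

## 3 Related Work

Private release of distance and kernel sums was studied by Huang and Roth (2014), Wagner et al. (2023) and Backurs et al. (2024). Recent work improves running times and adds kernels (Mahabadi et al., 2026; Gorodissky and Wagner, 2026). All these queries are linear in the dataset, and transport cost is not.

**Private Synthetic Data.** The optimal $W_1$ error of pure-DP synthetic data on $[0,1]^d$, for fixed $d\ge2$, is of order $(\varepsilon n)^{-1/d}$ (Boedihardjo et al., 2024; He et al., 2023). This also limits data structures that are accurate on all queries simultaneously, since the query with the smallest estimate is then a good synthetic dataset. That argument says nothing about Definition 1.3, as Theorem 1.5 shows. Ghazi et al. (2026) prove computational hardness for private coresets. Our bounds restrict neither the running time nor the form of the output.

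**Other Works on Distance Estimation.** McGregor et al. (2010) show that two-party private estimation of normalized Hamming distance needs additive error $\tilde\Omega(n^{-1/2})$. For private release, relative error removes this obstacle (Kenthapadi et al., 2013). Niles-Weed and Rigollet (2022) prove a curse of dimensionality for estimating $W_p$ additively from samples. Our curator, however, sees all of $X$.

Without privacy, $W_1$ has sketches with polylogarithmic approximation (Charikar, 2002; Indyk and Thaper, 2003; Andoni et al., 2008; Chen et al., 2022). On $\{0,1\}^d$ its $\ell_1$ distortion is $\Omega(d)$ (Khot and Naor, 2006), and a $c$-approximation needs $\Omega(d/c)$ bits (Andoni et al., 2008). These lower bounds are only logarithmic in $n$ when $d=O(\log n)$. We know of no earlier polynomial lower bound for private transport queries over $\ell_1$ or $\ell_2$ at arbitrary constant factors.

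**Techniques We Borrow.** Lemma 5.3 is a signed version of the degree padding of Kapralov et al. (2020), which is related to the locality lower bounds of Kuhn et al. (2016). Homology covers were used to embed graphs of large girth into $\ell_1$ by Arzhantseva et al. (2012) and Ostrovskii (2012). Poissonization and moment matching are standard in distribution testing (Raskhodnikova et al., 2009). Simulating a metric by finely sampled curves in $\mathbb R^3$ is an idea of Andoni et al. (2018).

## 4 Upper Bounds for Transport Queries

Both algorithms use nested grids with levels $j=0,\dots,L$, where level $j$ has side $2^{-j}$. Let
$$\kappa_j=\sum_{Q\text{ at level }j}\big||X\cap Q|-|Y\cap Q|\big|.$$
The *greedy matching* pairs as many points as possible inside each cell, starting at level $L$. After level $j$, exactly $\kappa_j/2$ pairs remain to be matched.

**Algorithm 1: $W_1$ queries over $\ell_1$.** Let $L=\lceil\log_2n\rceil$, $D=4\ln n$, $T=200$ and $\zeta=7T/\varepsilon$.

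1. Shift all grids by one uniform vector in $[0,1]^d$.
2. For each $t\le T$, independently draw 4-wise independent signs $\sigma_t(j,Q,i)$, and define
$$s_t(X)=\sum_{j=0}^L2^{-j/2}\sum_{Q\text{ at level }j}\ \sum_{i=1}^{|X\cap Q|}\sigma_t(j,Q,i).$$
3. Release the shift, the seeds of the signs, and $\tilde s_t=s_t(X)+\mathrm{Laplace}(\zeta)$ for each $t$.
4. On query $Y$, return $Z=\frac{2D}{nT}\sum_t(\tilde s_t-s_t(Y))^2$.

**Lemma 4.1.** *Algorithm 1 is $\varepsilon$-DP.*

*Proof.* Replacing a point removes at most one term and adds at most one term per level. So $s_t$ changes by at most $2\sum_j2^{-j/2}<7$, and the Laplace mechanism applies. ∎

**Theorem 4.2.** *Let $\varepsilon\le1$. On a subset of $\ell_1^d$ or $\ell_2^d$ of diameter at most one, there is a polynomial-time $\varepsilon$-DP data structure for $W_1$ with error $\big(O(\log^2n),O(\log n/(\varepsilon^2n))\big)$.*

*Proof.* We may assume that $n$ is large. Consider $\ell_1$ first. Two points at distance $r$ share a level-$j$ cell with probability between $1-2^jr$ and $e^{-2^jr}$. Put $\Phi=\sum_j2^{-j}\kappa_j$. Summing over an optimal matching gives $\mathbb E\Phi\le2(L+1)nW_1$. Hence $\Phi\le20(L+1)nW_1$ with probability at least $0.9$.

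With probability $1-o(1)$, for every $j$, all pairs in $X\times Y$ that share a level-$j$ cell are within distance $D2^{-j}$. The greedy matching then shows that $nW_1\le D(\Phi+1)$.

Given the shift, $(\tilde s_t-s_t(Y))^2$ has mean $v=\Phi+2\zeta^2$ and second moment at most $3\Phi^2+12\Phi\zeta^2+24\zeta^4\le6v^2$. By Chebyshev's inequality, the average over $t$ lies in $[v/2,3v/2]$ with probability at least $0.9$. On these three events,
$$W_1\le Z\le60D(L+1)W_1+6D\zeta^2/n.$$

For $\ell_2$, first apply a public Gaussian map into $\ell_1^{O(\log n)}$, as in Backurs et al. (2024). With probability $1-o(1)$ it has distortion at most $2$ on $X\cup Y$. ∎

The next bound is the usual hierarchical construction of synthetic data. We include it to cover all $p$.

**Theorem 4.3.** *For fixed $d,p,\varepsilon$, there is an $\varepsilon$-DP data structure for $W_p$ on the Euclidean cube $[0,1]^d$ with error $\big(1,\tilde O(n^{-1/\max(d,p)})\big)$.*

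*Proof.* Use unshifted grids with $L=\lceil d^{-1}\log_2n\rceil$. Release the $O(n)$ cell counts at levels $1,\dots,L$ with $\mathrm{Laplace}(2L/\varepsilon)$ noise. With probability at least $0.9$, all noise values are at most $t=O(\log^2n)$ in absolute value.

Let the client pick any dataset $X'$ whose counts are within $t$ of the released ones. For the pair $X,X'$ we have $\kappa_j\le2t2^{jd}$, so the greedy matching gives
$$nW_p(X,X')^p=O\Big(t\sum_{j\le L}2^{j(d-p)}+n2^{-Lp}\Big)=\tilde O\big(\max(1,n^{1-p/d})\big).$$
The client answers $W_p(X',Y)$, and the triangle inequality finishes the proof. ∎

## 5 The Hard Instance

Let $V=\{0,1\}^k$, with Hamming distance divided by $k$. Put $N=2^k$ and $m=\sqrt N$. For $u\in\mathbb Z^V$ define
$$\|u\|_{\rm tr}=\max\{\langle f,u\rangle:\ f\text{ is 1-Lipschitz on }V,\ f(0)=0\}.$$
By Kantorovich duality, this is the cost of matching the positive and negative parts of $u-(\sum_vu_v)e_0$. It is a seminorm, and it is at most $\|u\|_1$.

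We use $K$ copies of $V$, called *blocks*. For $u=(u_1,\dots,u_K)\in\mathbb Z^{[K]\times V}$, let $\|u\|_{\rm tr}=\sum_b\|u_b\|_{\rm tr}$. Throughout, $x\in\mathbb Z^{[K]\times V}$ has independent entries with $\Pr[x_i=a]\propto2^{-|a|}$. For mechanisms on such vectors, two inputs are neighbors if they differ by one in a single entry.

**Theorem 5.1.** *Fix $\beta\in(0,1/9]$, $\varepsilon>0$ and an integer $C\ge1$. Let $k\to\infty$, $N\le K\le N^C$ and $\delta\le1/(KN)$. There are distributions $\mu_0,\mu_1$ of $u$ with the following properties.*

1. *With probability $1-o(1)$, every block has $\|u_b\|_1\le3m$, and*
$$\|u\|_{\rm tr}\le4\beta Km\ \text{ under }\mu_0,\qquad \|u\|_{\rm tr}\ge Km/100\ \text{ under }\mu_1.$$
2. *Draw $u$ independently of $x$. Uniformly over $(\varepsilon,\delta)$-DP mechanisms $\mathcal M$, the two laws of $(x+u,\mathcal M(x))$ are at total variation distance $o(1)$.*

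Set $J=6C+12$ and $\eta=2^{-J}J^{-2}$. All gadgets and coefficients below are independent of $k$, and implicit constants may depend on them and on $\varepsilon$.

### 5.1 Gadgets

A *gadget* $g$ consists of a finite set $I$ of points, signs $\sigma_i\in\{\pm1\}$, and a random partition of $I$ into *classes*. Its size is $|g|=|I|$ and its *charge* is $\sum_i\sigma_i$.

To *place* $g$, do the following independently for each of the $k$ coordinates: draw the partition and give each class an independent uniform bit. Point $i$ thereby gets a location $v_i$, which is uniform in $V$. The placement contributes $\sum_i\sigma_ie_{v_i}$ to $u$.

For $w=(v,\sigma)\in V\times\{\pm1\}$, let $\tau_w$ be the shift $(\tau_w\psi)(x)=\psi(x+\sigma e_v)$ on bounded functions. Write $w_i=(v_i,\sigma_i)$, and define the commuting operators
$$\mathsf T_g=\mathbb E\prod_{i\in I}\tau_{w_i},\qquad [S]=\mathbb E\prod_{i\in S}(\tau_{w_i}-1)\quad(S\subseteq I).$$
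Then
$$\mathsf T_g-1=\sum_{\emptyset\ne S\subseteq I}[S].\tag{1}$$
The term $[S]$ depends only on the signs of $S$ and on the law of the partition restricted to $S$.

Two points are *apart* if they share a class with probability at most $\eta$. A set is *spread* if it contains $J$ points that are pairwise apart. An operator is *negligible* if it is a finite linear combination of terms $[S]$ with $S$ spread.

The *mass* of a finite combination $\Lambda=\sum_g\lambda_g(\mathsf T_g-1)$ is $\sum_g|\lambda_g||g|$. If all $\lambda_g\ge0$, then $e^{m\Lambda}$ is the averaging operator that adds $\mathrm{Poisson}(m\lambda_g)$ independent placements of each $g$.

Finally, *background noise* adds $\mathrm{Poisson}(\nu)$ points of each sign at each location of each block, independently, where $\nu=N^{-2/3}$. Let $\mathsf B$ be its averaging operator.

### 5.2 Privacy Hides Spread Patterns

**Lemma 5.2.** *Let $S$ be spread, and let $[S]$ act on one block. For every $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ and every function $\psi(x,o)\in[0,1]$,*
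$$\big|\mathbb E\,([S]\mathsf B\psi)(x,\mathcal M(x))\big|=O\big(N^{1/2-J/6}+\delta\big).$$
*The operators act on the first argument of $\psi$.*

*Proof.* We establish two estimates and then combine them.

*Removing a shift.* Let $h(x,o)\in[0,1]$ and $e=\pm e_i$. Changing $x$ by $e$ changes its probability by a factor of at most $2$. Changing variables and applying privacy gives
$$\mathbb E\,h(x+e,\mathcal M(x))\le2\,\mathbb E\,h(x,\mathcal M(x-e))\le2e^\varepsilon\,\mathbb E\,h(x,\mathcal M(x))+2\delta.$$
By iteration, every fixed integer vector $z$ satisfies
$$\mathbb E\,h(x+z,\mathcal M(x))\le(2e^\varepsilon)^{\|z\|_1}\big(\mathbb E\,h(x,\mathcal M(x))+2\delta\big).\tag{2}$$

*Bessel's inequality.* For $\mathbf w\in(V\times\{\pm1\})^J$, let $\partial_{\mathbf w}=\prod_{j\le J}(\tau_{w_j}-1)$. We claim that for every $x$ and $o$,
$$\sum_{\mathbf w}(\partial_{\mathbf w}\mathsf B\psi)(x,o)^2\le J!\,\nu^{-J}.\tag{3}$$
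This is a case of the Poisson chaos expansion (Last and Penrose, 2011), and we give the short argument. Let $L_s$ be the likelihood ratio of the noise when the rates in this block change from $\nu$ to $\nu+s_w$. Then
$$\mathbb E[L_sL_t]=e^{\langle s,t\rangle/\nu},\qquad \mathbb E[L_s\,\psi(x+\text{noise},o)]=\big(e^{\sum_ws_w(\tau_w-1)}\mathsf B\psi\big)(x,o).$$
Expand $L_s=\sum_aP_as^a/a!$ over multi-indices $a$. By the first identity, the $P_a$ are orthogonal with $\mathbb EP_a^2=a!\,\nu^{-|a|}$. By the second, $\mathbb E[P_a\psi]=\prod_w(\tau_w-1)^{a_w}\mathsf B\psi$. Bessel's inequality now gives $\sum_a\nu^{|a|}\,\mathbb E[P_a\psi]^2/a!\le1$. Each $a$ with $|a|=J$ corresponds to $J!/a!$ tuples $\mathbf w$, which proves (3).

*Combining the estimates.* Let $\mathbf w$ be the placement of $J$ pairwise apart points of $S$. In one coordinate, they lie in distinct classes except with probability at most $J^2\eta$. So each pattern of $J$ bits has probability at most $2^{-J}+J^2\eta=2^{1-J}$, and each value of $\mathbf w$ has probability at most $N^{1-J}$. By (3) and Cauchy–Schwarz, for all $x,o$,
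$$\mathbb E_{\mathbf w}|(\partial_{\mathbf w}\mathsf B\psi)(x,o)|\le\big(N^{1-J}J!\,\nu^{-J}\big)^{1/2}=O(N^{1/2-J/6}).\tag{4}$$

Fix the whole placement of $S$ and expand the factors $\tau_{w_i}-1$ of the other points. This gives at most $2^{|S|}$ terms $\pm(\partial_{\mathbf w}\mathsf B\psi)(x+z,o)$ with $\|z\|_1\le|S|$. Apply (2) to each, with $h=2^{-J}|\partial_{\mathbf w}\mathsf B\psi|$. The resulting bound depends on the placement only through $\mathbf w$. Average it over the placement and use (4). ∎

### 5.3 Locally Identical Graphs

In a *signed graph*, each vertex has a sign and each edge joins opposite signs. Define colors recursively. The color $\chi_0(v)$ is the sign of $v$. The color $\chi_{r+1}(v)$ is that sign together with the multiset of colors $\chi_r$ of the neighbors of $v$. Note that $\chi_{r+1}(v)$ determines $\chi_r(v)$.

**Lemma 5.3.** *For every $R\ge1$ there are signed graphs $G_0,G_1$ with the same multiset of colors $\chi_R$ such that:*

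- *$G_0$ has a matching that covers all but a $\beta$ fraction of its vertices;*
- *the absolute charges of the components of $G_1$ sum to at least $|G_1|/3$.*

*Proof.* For $R=1$, let $G_0$ be $K_{3,3}$ together with nine disjoint edges. Let $G_1$ consist of six stars $K_{1,3}$, three with each sign at the center. For each sign, both graphs have three vertices of degree three and nine of degree one. The graph $G_0$ has a perfect matching, and each star has absolute charge equal to half its size.

To increase $R$ by one, pad both graphs as follows. Let $\Delta$ be their maximum degree. Take $M$ copies of the graph. For each original vertex $v$, add $\Delta-\deg v$ *hubs* of the opposite sign, each adjacent to all $M$ copies of $v$.

We claim that the new color $\chi_{r+1}$ of a copy of $v$, or of a hub of $v$, is determined by the old color $\chi_r(v)$, by the same rule in both graphs. For $r=0$ this holds because copies have degree $\Delta$ and hubs have degree $M$. For $r\ge1$, a copy of $v$ is adjacent to one copy of each old neighbor and to $\Delta-\deg v$ hubs of $v$. By induction, the multiset of their new colors $\chi_r$ is determined by the old $\chi_r(v)$. The same is true for the $M$ neighbors of a hub. This proves the claim.

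The number of hubs of $v$ is determined by $\chi_1(v)$. So agreement of the multisets of $\chi_r$, for $r\ge1$, becomes agreement for $\chi_{r+1}$.

Pad $R-1$ times, each time choosing $M$ so large that the new hubs form at most a $\beta/R$ fraction of the vertices. At least a $1-\beta$ fraction of the final vertices are copies of initial vertices. In $G_0$ these are perfectly matched. Each component of $G_1$ descends from a single star, so the absolute charges sum to at least $(\frac{1-\beta}2-\beta)|G_1|\ge|G_1|/3$. ∎

**Covers.** Let $\Gamma$ be a connected signed graph with edge set $E$, and fix a vertex $v_0$. View $z\in\mathbb F_2^E$ as a set of edges, and let $\partial z$ be its vector of degrees modulo two. The graph $\hat\Gamma$ has as vertices all $z$ such that $\partial z=1_{v_0}+1_v$ for some vertex $v=v(z)$. It gives $z$ the sign of $v(z)$, and joins $z$ to $z+1_e$ for each edge $e$ at $v(z)$.

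The vertices of $\hat\Gamma$ are exactly the edge-parity vectors of walks from $v_0$. So $\hat\Gamma$ is a connected cover of $\Gamma$, whose fibers are cosets of the cycle space and have equal size. Hence the distribution of colors and the ratio of charge to size are preserved, and matchings lift.

The girth at least doubles. Indeed, a cycle of $\hat\Gamma$ projects to a closed nonbacktracking walk that uses each edge an even number of times, and the edges of such a walk contain a cycle of $\Gamma$.

**From graphs to gadgets.** The gadget $g(\Gamma)$ has the signed vertices of $\hat\Gamma$ as its points. To draw its partition, choose $E'\subseteq E$ by including each edge independently with probability $\beta$. Put two points in the same class if they agree on $E'$. We measure distance within this gadget by the Hamming weight $|z+z'|$. Thus $z,z'$ share a class with probability $(1-\beta)^{|z+z'|}$.

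**Lemma 5.4.** *Suppose $\Gamma$ has girth greater than $2R+1$. The ball of radius $R$ around $z$ in $g(\Gamma)$, with its center, signs, distances and random partition, is determined up to isomorphism by $\chi_R(v(z))$.*

*Proof.* If $|z+z'|\le R$, then $z+z'$ is a forest with boundary $1_{v(z)}+1_{v(z')}$. It is therefore a path starting at $v(z)$, possibly empty. Conversely, every such path of length at most $R$ gives a point of the ball. This identifies the ball with the radius-$R$ neighborhood of $v(z)$ in $\Gamma$, which is a tree. Distances become tree distances, and the classes become the components left after deleting $E'$.

The color $\chi_R(v)$ describes the tree of all walks of length at most $R$ from $v$. The neighborhood is recovered from the top down by deleting, at each internal non-root node, one child with the suitably truncated color of that node's parent. ∎

### 5.4 Canceling Long-Range Patterns

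Call a subset $S$ of a gadget *split* if $S=S_1\sqcup S_2$ with both parts nonempty, and each point of $S$ lies in a class meeting both parts with probability at most $\eta$.

**Lemma 5.5.** *If $S$ is split, then for every $\theta>0$ the term $[S]$ is a negligible operator plus a combination $\sum_g\theta_g(\mathsf T_g-1)$ of mass at most $\theta$.*

*Proof.* Write $\tau_U=\prod_{i\in U}\tau_{w_i}$. Since $S_j$ is nonempty,
$$\prod_{i\in S_j}(\tau_{w_i}-1)=\sum_{\emptyset\neq U\subseteq S_j}(-1)^{|S_j\setminus U|}(\tau_U-1).$$
So it suffices to treat $\mathbb E[(\tau_{U_1}-1)(\tau_{U_2}-1)]$ for nonempty $U_j\subseteq S_j$.

Call a class *shared* if it meets both $U_1$ and $U_2$. Let $\mathcal F$ consist of the $k$ partitions and the bits of their shared classes. Put $a_j=\mathbb E[\tau_{U_j}\mid\mathcal F]-1$. The placements of $U_1$ and $U_2$ are independent given $\mathcal F$, so our operator is $\mathbb E[a_1a_2]$.

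The *cloud* $g_{s,t}$ consists of $s$ copies of $U_1$ and $t$ copies of $U_2$. To draw its partition, draw that of $U_1\cup U_2$. All copies of the points of a shared class form one class, and every other class is repeated separately in each copy. Then
$$\mathsf T_{g_{s,t}}=\mathbb E[(1+a_1)^s(1+a_2)^t].$$
Points in different copies can only meet in a shared class, so they are apart. The operator $\mathbb E[a_1^sa_2^t]$ is the sum of $[S']$ over the subsets $S'$ of $g_{s,t}$ that meet every copy. It is therefore negligible whenever $s+t\ge J$.

For a large integer $M$, consider the polynomial
$$q(a)=\sum_{i=1}^{J-1}\binom{1/M}{i}\big((1+a)^M-1\big)^i.$$
The sum over all $i\ge1$ equals $a$ as a formal power series. Hence $q(a)-a$ is divisible by $a^J$, and $\mathbb E[a_1a_2]-\mathbb E[q(a_1)q(a_2)]$ is negligible.

Since $\big|\binom{1/M}i\big|\le1/M$, we can write $q(a)=\sum_{i=0}^{J-1}c_i(1+a)^{iM}$ with $\sum_i|c_i|\le2^J/M$. Also $\sum_ic_i=q(0)=0$. Thus
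$$\mathbb E[q(a_1)q(a_2)]=\sum_{i,j}c_ic_j\big(\mathsf T_{g_{iM,jM}}-1\big).$$
This combination has mass at most $(2^J/M)^2\cdot JM|S|$, which tends to zero as $M$ grows. ∎

**Lemma 5.6.** *There is an $R$, depending only on $\beta$ and $J$, such that every subset $S$ of any $g(\Gamma)$ with diameter greater than $R$ is spread or split.*

*Proof.* Choose an integer $r$ with $(1-\beta)^r\le\eta$, and then an integer $r'\ge r$ with $J\Pr[\mathrm{Bin}(r',\beta)\le r]\le\eta$. Set $R=J(2r+r')$.

Suppose $S$ is not spread. Points at distance greater than $r$ are apart. So there are fewer than $J$ *centers* in $S$ such that every point of $S$ is within distance $r$ of a center.

Link two points of $S$ if their distance is at most $r'$. If this graph were connected, $S$ would have diameter at most $R$. Hence $S=S_1\sqcup S_2$, with nonempty parts at distance greater than $r'$. Each point lies in the same part as any center within distance $r$ of it.

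Let $z\in S_1$. Suppose $z$ shares a class with some $z'\in S_2$, and let $z^*\in S_2$ be a center within distance $r$ of $z'$. Then
$$|E'\cap(z+z^*)|=|E'\cap(z'+z^*)|\le r,\qquad\text{whereas}\qquad|z+z^*|>r'.$$
A union bound over the centers shows that this has probability at most $\eta$. The same holds for points of $S_2$, so $S$ is split. ∎

### 5.5 Proof of Theorem 5.1

**Construction.** Take $R$ from Lemma 5.6, and then $G_0,G_1$ from Lemma 5.3. For each component $\Gamma$ of $G_i$, take repeated covers until the girth exceeds $2R+1$, and form the gadget $g$ of the resulting graph. Give it the weight $\lambda_g=|\Gamma|/(|G_i||g|)$. Let $\Lambda_i'=\sum_g\lambda_g(\mathsf T_g-1)$, which has mass one. We call these the *main* gadgets.

Expand $\Lambda_1'-\Lambda_0'$ using (1). In each gadget, the terms of diameter at most $R$ sum to
$$\sum_z\ \sum_{S\ni z,\ \mathrm{diam}(S)\le R}\frac{[S]}{|S|}.$$
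By Lemma 5.4, the inner sum depends only on the color $\chi_R(v(z))$. The total weight of the points of a given color is the fraction of vertices of $G_i$ with that color. These fractions agree for $i=0,1$, so all such terms cancel.

Finitely many terms remain, and each is spread or split. By Lemma 5.5,
$$\Lambda_1'-\Lambda_0'=\text{(negligible)}+\sum_g\theta_g(\mathsf T_g-1),\qquad\sum_g|\theta_g||g|\le\beta.$$
Define
$$\Lambda_0=\Lambda_0'+\sum_{\theta_g>0}\theta_g(\mathsf T_g-1),\qquad\Lambda_1=\Lambda_1'+\sum_{\theta_g<0}|\theta_g|(\mathsf T_g-1).$$
Both have nonnegative weights and mass at most $1+\beta$, and $\Lambda_1-\Lambda_0$ is negligible. To sample $u\sim\mu_i$, place gadgets according to $e^{m\Lambda_i}$ independently in each block, and add background noise.

**Indistinguishability.** Let $\boldsymbol\Lambda_i$ be the sum of the copies of $\Lambda_i$ acting on the $K$ blocks. For a test $\psi(x,o)\in[0,1]$,
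$$\big(e^{m\boldsymbol\Lambda_1}-e^{m\boldsymbol\Lambda_0}\big)\mathsf B\psi=m\int_0^1(\boldsymbol\Lambda_1-\boldsymbol\Lambda_0)\,\mathsf B\psi_t\,dt,\qquad\psi_t=e^{m(t\boldsymbol\Lambda_1+(1-t)\boldsymbol\Lambda_0)}\psi.$$
Each $\psi_t$ is an average of shifts of $\psi$, so it takes values in $[0,1]$. Evaluate at $(x,\mathcal M(x))$ and take expectations. The left side becomes the advantage of the test. By Lemma 5.2, the right side is
$$O\big(Km(N^{1/2-J/6}+\delta)\big)=O(N^{-1}+N^{-1/2}).$$
This proves part 2.

**Size.** The number of points placed in a block is compound Poisson with bounded jumps and mean at most $(1+\beta)m+2N^{1/3}\le2m$. It exceeds $3m$ with probability $e^{-\Omega(m)}$, and a union bound covers all blocks.

**Cost under $\mu_0$.** Use the lifted matching in each main gadget. A matched pair has opposite signs and is placed at expected distance $\beta/2$. Every other point costs at most one. In expectation, a block has at most $m/2$ matched pairs, $\beta m$ unmatched main points, $\beta m$ cloud points and $2N^{1/3}$ noise points. So $\mathbb E\|u_b\|_{\rm tr}\le3\beta m$ for large $k$.

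**Cost under $\mu_1$.** Call a placed main gadget *isolated* if it is at distance greater than $1/10$ from $0$ and from all other points placed in its block. A ball of radius $1/10$ contains at most an $N^{-0.53}$ fraction of $V$. Given one placement in a Poisson process, the others have the law of the original process. So a placed gadget fails to be isolated with probability $O(mN^{-0.53})=o(1)$.

Define
$$f(v)=\sum_{g\text{ isolated}}\operatorname{sign}(\operatorname{charge}g)\,\big(\tfrac1{20}-\mathrm{dist}(v,g)\big)_+.$$
Isolation makes $f$ 1-Lipschitz, with $f(0)=0$ and $\langle f,u_b\rangle=\frac1{20}\sum_{g\text{ isolated}}|\operatorname{charge}g|$. By Lemma 5.3, the main gadgets satisfy $\sum_g\lambda_g|\operatorname{charge}g|\ge1/3$. Hence $\mathbb E\|u_b\|_{\rm tr}\ge(1-o(1))m/60$.

Under either distribution the blocks are independent, $\mathbb E\|u_b\|_{\rm tr}^2=O(m^2)$, and $K\to\infty$. Chebyshev's inequality gives part 1. ∎

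## 6 Lower Bounds for High-Dimensional Transport Queries

We first turn integer vectors into datasets. Let $\bar x$ be $x$ with each entry clipped to $[-N,N]$. The multiset $H(x)$ on $[K]\times V$ has $N+\bar x_{b,v}$ points at $(b,v)$, and another $N^2-\sum_v\bar x_{b,v}$ points at $(b,0)$. Each block has exactly $2N^2$ points, and a unit change in $x$ moves at most one point.

With probability $1-o(1)$, neither $x$ nor $x+u$ is clipped. In block $b$ we then have
$$H(x+u)-H(x)=u_b-\Big(\sum_vu_{b,v}\Big)e_0.$$
So $H(x)$ can be turned into $H(x+u)$ at cost $\|u\|_{\rm tr}$, moving at most $3m$ points within each block. We work on this event and the event in part 1 of Theorem 5.1. Let $f_b$ be an optimal function in the definition of $\|u_b\|_{\rm tr}$, and note that $|f_b|\le1$.

**Lemma 6.1.** *In the setting of Theorem 5.1, let $X(\cdot)$ and $Y(\cdot)$ map integer vectors to datasets, where a unit change in $x$ moves at most one point of $X(x)$. Suppose that with probability $1-o(1)$, $W_p(X(x),Y(x+u))$ is at most $w_0$ under $\mu_0$ and at least $w_1$ under $\mu_1$. For large $k$, every $(\varepsilon,\delta)$-DP data structure with error $(c,A)$ has $2A\ge w_1-cw_0$.*

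*Proof.* Suppose not. Build the data structure on $X(x)$, query $Y(x+u)$, and accept if $Z\le cw_0+A$. This test accepts with probability at least $2/3-o(1)$ under $\mu_0$ and at most $1/3+o(1)$ under $\mu_1$. That contradicts Theorem 5.1. ∎

**Theorem 6.2.** *Fix $c\ge1$ and $\gamma,\varepsilon>0$. Let $n$ be sufficiently large and $d\ge20\log_2n$. Give $\{0,1\}^d$ the metric $\|x-y\|_1/d$ or $\|x-y\|_2/\sqrt d$. Every $(\varepsilon,1/n)$-DP data structure for $W_1$ with error $(c,A)$ has $A>n^{-\gamma}$.*

*Proof.* Assume $\gamma\le1/2$. Let $N$ be the largest power of two that is at most $n^{\gamma/2}$, and let $K=\lfloor n/(2N^2)\rfloor$. Theorem 5.1 applies with $C=\lceil3/\gamma\rceil$ and $\delta=1/n$.

By the Gilbert–Varshamov bound, there are $K$ binary words of length $\lfloor d/2\rfloor$ at pairwise Hamming distance at least $d/8$. Map $(b,v)$ to the $b$th word, followed by $\lfloor d/(2k)\rfloor$ repetitions of $v$ and then zeros. In the normalized $\ell_1$ metric, different blocks are at distance at least $1/8$. Distances within a block are multiplied by a factor in $[1/4,1/2]$. Let $X(x)=Y(x)$ be the image of $H(x)$, padded to $n$ points with copies of the image of $(1,0)$.

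The function $(b,v)\mapsto f_b(v)/16$ is 1-Lipschitz for the normalized $\ell_1$ metric. The normalized $\ell_2$ metric is the square root of that metric, and is therefore no smaller. So under $\mu_1$, for both metrics,
$$nW_1\ge\|u\|_{\rm tr}/16\ge Km/1600.$$

Under $\mu_0$, the $\ell_1$ cost is at most $\|u\|_{\rm tr}\le4\beta Km$. At most $3Km$ points move, so Cauchy–Schwarz bounds the $\ell_2$ cost by $\sqrt{3Km\cdot4\beta Km}$. In both cases $nW_1\le4\sqrt\beta\,Km$.

Choose $\beta$ with $4c\sqrt\beta\le1/3200$. Lemma 6.1 gives $A\ge Km/(6400n)=\Omega(N^{-3/2})$, which exceeds $n^{-\gamma}$ for large $n$. ∎

## 7 Tight Bounds in Fixed Dimension

In Theorem 5.1 a block can be an arbitrarily small power of the whole instance. We can therefore afford to draw each block in $\mathbb R^3$ with a loss polynomial in $N$.

**Theorem 7.1.** *Fix $d\ge3$ and $\gamma,\varepsilon>0$. Let either $p>1$ and $c\ge1$ be fixed, or $p=c=1$. For sufficiently large $n$, every $(\varepsilon,1/n)$-DP data structure for $W_p$ on the Euclidean cube $[0,1]^d$ with error $(c,A)$ has $A\ge n^{-1/\max(d,p)-\gamma}$.*

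*Proof.* **The drawing.** Number the vertices of the hypercube $V$ by $1,\dots,N$ and its edges by $1,\dots,kN/2$. Draw vertex $v$ as the segment $\{(v,0,t):0\le t\le kN/2\}$, with *terminal* $(v,0,0)$. Draw edge number $e$, with endpoints $v<v'$, as the path
$$(v,0,e)\to(v,3,e)\to(v',3,e)\to(v',0,e).$$
Let $h=1/(2k)$, and cut out the open segment between $(v,1,e)$ and $(v,1+h,e)$.

The drawing falls into one tree for each vertex. Points of different trees are at distance at least $h$ if the vertices are adjacent, and at least $1$ otherwise. The route between adjacent terminals has length at most $N^2$ and crosses one gap.

Subdivide the trees into *links* of length $h'$, where $h/h'$ is an integer. For $p=1$ take $h'=h/2$. For $p>1$ take the largest such $h'$ with $N^2(h')^{p-1}\le h^p$. Put $3N$ fixed points at each endpoint of a link.

Place $K$ copies of the drawing at points of $N^2\mathbb Z^d$, inside a cube of side $N^2\lceil K^{1/d}\rceil$. Different copies are at distance at least $1$. Let $X(x)$ consist of the fixed points and of $H(x)$ on the terminals, padded to size $n$ at one terminal. Each block uses at most $N^{C_1}$ points, for a constant $C_1=C_1(p)\ge1$.

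Put $\lambda=kh^p/2$. We define the query $Y(x+u)$ so that
$$\lambda\|u\|_{\rm tr}\le nW_p\big(X(x),Y(x+u)\big)^p-b_0\le4\lambda\|u\|_{\rm tr},\tag{5}$$
where $b_0$ is a fixed number that is zero when $p>1$.

**The case $p>1$.** Let $Y=X$. Route the moving points along shortest hypercube paths, which use $k\|u\|_{\rm tr}$ edges in total. Send each unit through the drawing one link or gap at a time. An edge costs at most $h^p+N^2(h')^{p-1}\le2h^p$. At most $6m\le3N$ units leave any location, so the fixed points suffice to realize this flow as a matching. This gives the upper bound in (5).

For the lower bound, let $F=kh^pf_b(v)$ on the tree of $v$ in block $b$. Since $2kh^p\le1$, the distances between trees give $|F(y)-F(y')|\le\|y-y'\|_2^p$. Summing over any matching shows that $nW_p^p\ge kh^p\|u\|_{\rm tr}$.

**The case $p=1$.** Color the link endpoints of each tree alternately black and white. Obtain $Y(\cdot)$ from $X(\cdot)$ by moving, for every link, $N$ fixed points from its white end to its black end. This is possible because the trees have maximum degree three. Let $b_0$ be $Nh'$ times the number of links.

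The function $F=f_b(v)/4+h'\mathbf 1_{\rm black}$ is 1-Lipschitz on the occupied locations. It gives $nW_1\ge b_0+\|u\|_{\rm tr}/4$.

For the upper bound, add the flow from the previous case to the flow of $N$ units on each link. The net added flow on a link is at most $3m\le N$, so no link reverses direction. Along a path in a tree, the changes in cost therefore alternate between $h'$ and $-h'$. A hypercube edge thus adds at most $h+2h'=2h$, and $nW_1\le b_0+\|u\|_{\rm tr}$. Since $\lambda=1/4$, this proves (5).

**Parameters.** Scale the construction into $[0,1]^d$, and set
$$\Theta=\frac1{N^2\lceil K^{1/d}\rceil}\Big(\frac{\lambda Km}{100n}\Big)^{1/p}\ge N^{-3}K^{1/p-1/d}n^{-1/p}.$$
For $p>1$, (5) gives $W_p\ge\Theta$ under $\mu_1$ and $W_p\le(1600\beta)^{1/p}\Theta$ under $\mu_0$. For $p=1$ the same bounds hold after subtracting a common offset, which cancels in Lemma 6.1 because $c=1$. Choose $\beta$ with $c(1600\beta)^{1/p}\le1/2$. Then $A\ge\Theta/4$.

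Take $K=\lfloor nN^{-C_1}\rfloor$ if $p<d$, and $K=N$ otherwise. In both cases
$$A\ge n^{-1/\max(d,p)}N^{-C_1-4}.$$
Finally, let $N$ be the largest power of two that is at most $n^{\min(\gamma,1)/(C_1+4)}$. Then $N\le K\le N^C$ for a constant $C$, the blocks use at most $n$ points, and $1/n\le1/(KN)$. So Theorem 5.1 applies, and the bound follows. ∎

## 8 Conclusion

Relative error makes private distance sums almost as accurate as a single private query. For high-dimensional $W_1$, a polylogarithmic factor does the same, but no constant factor gives polynomially small error. For $W_p$ with $p>1$ in fixed dimension $d\ge3$, synthetic data has the optimal exponent at every constant factor.

Our gadgets are very large as a function of $c$, so the lower bounds take effect only for very large $n$. We have not located the factor, between constant and $\log^2n$, at which polynomially small error becomes possible. Two other cases remain open: $W_1$ in fixed dimension at a constant factor $c>1$, and the planar case $d=2$ of Theorem 7.1.
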